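# Trading In-Degree for Planning Horizon in Ergodic Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a model of an ergodic factored MDP needs the right parents in order to plan near-optimally. The analysis of LSE-RMax assumes that, at a long enough horizon, it does. We show that horizon can instead replace in-degree, and we determine the exchange rate. Let the true in-degree be $K$, with $d$ values per factor and a factored state reward. Given polynomially many irrelevant factors, there is for every $2\le k\le K$ a model of in-degree $k$ that has none of the true edges, yet plans near-optimally at all horizons above $d^{K-k}$ times a polynomial. A lower bound matches this up to the polynomial. A second construction needs no irrelevant factors and allows any reward, at much longer horizons. For discounted planning with randomly perturbed rewards, the exchange rate is exponentially worse, again with matching bounds.

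## 1. Introduction

In a factored-state Markov Decision Process (FMDP), each state variable depends on a few parents, recorded in a Dynamic Bayesian Network (DBN). The largest number of parents, the in-degree $K$, governs the cost of learning. Guarantees are available when the DBN is known (Kearns & Koller, 1999) and when only $K$ is known (Diuk et al., 2009; Rosenberg & Mansour, 2021).

LSE-RMax (Chakraborty & Stone, 2011) does without $K$. It assumes instead a planning horizon at which every model that misses a true parent plans badly, so that a good return certifies the structure. Its authors suggest guessing a large horizon to meet this condition. Guo & Brunskill (2017) later handled unknown $K$ under other assumptions. We examine the condition itself: *at a given horizon, how few parents can a model have and still plan well?*

Wrong models are known to be capable of optimal planning (Grimm et al., 2020; Anand et al., 2025), although competence on a rich family of goals does determine the dynamics (Richens et al., 2025). The closest result is due to Jiang et al. (2015). They show that, for a fixed reward and a large discount factor, at least $|A|^{|S|-2}$ policies are optimal for some model. Their models have unrestricted transitions, so a policy can be written directly into them. A sparse model has far fewer parameters than the policy has entries, and to our knowledge no earlier work relates its power to the horizon.

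We give two constructions of sparse models that plan well, which we call *impostors*.

1. The first uses irrelevant factors as working memory, and their number does not grow with $d^K$. It reaches any in-degree $k\ge2$ at horizon $d^{K-k}\cdot\mathrm{poly}$.
2. The second works within the given factors and for any reward. It requires that the optimal stationary distribution be neither too concentrated nor almost uniform. For noisy, rapidly mixing FMDPs, its in-degree depends on neither $K$ nor the number of factors.

We also prove lower bounds that match each construction. The first rate says that removing a parent multiplies the necessary horizon by $d$. The second, for perturbed rewards, says that it raises the horizon to the power $d$.

Section 2 fixes definitions. Sections 3 and 4 give the constructions, Section 5 derives the main theorems, Section 6 proves the lower bounds, and Section 7 concludes.

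## 2. Background and Concepts

An FMDP has states $S=F^n$, where $|F|=d\ge2$ and $0,1\in F$. Its actions are $A=\{0,\dots,\alpha-1\}$ with $\alpha\ge2$, and its reward $R(s,a)\in[0,1]$ is known. Transitions factor as $P(s'\mid s,a)=\prod_iP_{i,a}(s'_i\mid s)$. The *in-degree* is the largest number of factors read by any $P_{i,a}$. The FMDP is *ergodic* if every stationary policy induces an irreducible chain. We write $U^*$ for the optimal average reward and $\pi^*$ for a deterministic optimal policy. Throughout, $0<\epsilon<1$, and poly denotes a fixed polynomial.

A *$k$-model* is any transition function $\hat P$ of in-degree at most $k$ on the same states and actions. It is always paired with the true reward, and it need not be ergodic. Value iteration in the model computes
$$V_0=0,\qquad Q_t(s,a)=R(s,a)+\sum_{s'}\hat P(s'\mid s,a)V_{t-1}(s'),\qquad V_t(s)=\max_aQ_t(s,a).$$
The *decision rule* $\hat\pi_t$ picks the smallest maximizing action. The model is *$\epsilon$-good at horizon $T$* if executing $\hat\pi_T,\dots,\hat\pi_1$ in the true FMDP gives expected average reward at least $U^*-\epsilon$ from every start state.

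Condition 1 of Chakraborty & Stone requires every model that omits a true parent to earn less than $U^*-3\epsilon$ when $T$ is the $\epsilon$-return mixing time of $\pi^*$. Read literally, it fails for a simple reason. Suppose that the reward depends only on the state, and that some factor $X_i$ has a parent but does not alone determine the reward. Choose $s^+,s^-$ that agree on $X_i$ and have $R(s^+)>R(s^-)$. Let the model move to $s^+$ if $a=\pi^*(s)$ and to $s^-$ otherwise. Then $X_i$ has no parents in the model, but the planner follows $\pi^*$ until the last step, where its action is irrelevant.

This model may be dense in its other factors, whereas the analysis of LSE-RMax uses the condition only for sparse models. We therefore study the following weaker requirement.

**Condition $\mathcal C(k,\epsilon,T)$.** *No $k$-model is $\epsilon$-good at horizon $T$.*

For $k<K$, Condition 1 implies $\mathcal C(k,3\epsilon,T)$. We treat tolerance and horizon as separate parameters, as they are when a horizon is guessed. The question is for which $T$ the requirement holds.

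## 3. Planning with Spare Factors

The first construction stores the true tables in the digits of a few probabilities. Value iteration reads those digits and computes a good action from them.

### 3.1. Programs inside Value Iteration

A *program* is a finite acyclic graph whose leaves carry numbers in $[0,1]$. Every other node computes $x+y$, $x-y$ or $\max(x,y)$ from its two children. Balaji et al. (2019) showed that value iteration can simulate such programs. We use a variant that represents each number as a difference of two winning probabilities.

Given a program of depth at most $D$, consider a one-player game with positions $(v,\sigma,i)$. Here $v$ is a node, $\sigma$ is a sign, and $\mathrm{depth}(v)\le i\le D$. When $i>0$, a leaf $v$ is treated as $\max(v,v)$, and a fair coin selects a position at level $i-1$:

| Current position | Heads | Tails |
|---|---|---|
| $v=x+y$ | $(x,\sigma)$ | $(y,\sigma)$ |
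| $v=x-y$ | $(x,\sigma)$ | $(y,-\sigma)$ |
| $v=\max(x,y)$, sign $-$ | $(x,-)$ | $(y,-)$ |
| $v=\max(x,y)$, sign $+$, action $0$ | $(x,+)$ | $(y,-)$ |
| $v=\max(x,y)$, sign $+$, other actions | $(x,-)$ | $(y,+)$ |

Position $(v,+,0)$ wins with probability $\mathrm{val}(v)$, and $(v,-,0)$ loses. Let $W$ be the maximal winning probability.

**Lemma 3.1.** $W(v,+,i)-W(v,-,i)=2^{-i}\,\mathrm{val}(v)$.

*Proof.* This holds at level $0$. Let $\Delta_x,\Delta_y$ be the differences for the children at level $i-1$. By the table, the difference at $v$ is $(\Delta_x+\Delta_y)/2$, $(\Delta_x-\Delta_y)/2$ or $\max(\Delta_x,\Delta_y)/2$, according to its operation. Induction finishes the proof. □

### 3.2. Storing the Tables

Call a policy $\pi:S\to A$ *$(w,\Lambda)$-computable* if a fixed deterministic Turing machine computes it from a read-only advice string of $\Lambda$ bits, using configurations of $w$ bits. A configuration includes the input $s$ and the position of the advice head.

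The next lemma combines the encoding of advice in a real number (Siegelmann & Sontag, 1994), bit extraction (Bartlett et al., 2019), and repeated squaring (Savitch, 1970).

**Lemma 3.2.** *Let $\pi$ be $(w,\Lambda)$-computable. For every $k$ there is a program of depth $O(w^2+\Lambda/d^k)$ with nodes $v(s,a)$ of value $\mathbf 1\{\pi(s)=a\}$. Its leaves are $0$, $1$ and numbers $\theta_u$, $u\in F^k$, and only the $\theta_u$ depend on the advice. Circuits of size $\mathrm{poly}(w,k,d,\alpha)$ compute the name of $v(s,a)$, and the operation and children of any named node.*

*Proof.* Split the advice into pages $u\in F^k$ of $J=\lceil\Lambda/d^k\rceil$ bits. For a page with bits $b_1,\dots,b_J$, set $\theta_u=\sum_j2b_j3^{-j}$. Put $x_1=\theta_u$ and $x_{j+1}=3x_j-2b_j$. Then $x_j\in[0,1/3]$ if $b_j=0$, and $x_j\in[2/3,1]$ if $b_j=1$. Hence
$$b_j=\max(3x_j-1,0)-\max(3x_j-2,0),$$
and every advice bit is a node of depth $O(J)$.

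We may assume that on output $a$ the machine enters a fixed configuration $c_a$ and stays there. Let $E_i(c,c')$ indicate that $c$ leads to $c'$ in $2^i$ steps. Then $E_0(c,c')$ is $0$, $1$, $b$ or $1-b$, where $b$ is the advice bit scanned in $c$. Also,
$$E_{i+1}(c,c')=\max_{c''}\ \max\big(E_i(c,c'')+E_i(c'',c')-1,\ 0\big).$$
The outer maximum is a binary tree of depth $w$. Take $v(s,a)=E_w(c_s,c_a)$, where $c_s$ is the initial configuration on $s$.

A node is named by its place in one of these formulas, together with either $(u,j)$ or $(i,c,c')$ and a prefix of $c''$. Its children can be found from this name in polynomial time. □

### 3.3. Reduction to In-Degree $k$

A *$k$-circuit* for a transition function $\bar P$ has layers $0,\dots,L$ of $F$-valued gates, with $L\ge2$. Layer $0$ holds the current state, and layer $L$ holds a sample of the next state. Each gate is drawn independently, from a distribution that depends on at most $k$ gates of the preceding layer. Gates in layer $1$ may also read the action.

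Make each gate a factor, identify layer $L$ with layer $0$, and update all layers at once. The result is a $k$-model $\hat P$. This is the slowdown transformation for synchronous circuits (Leiserson & Saxe, 1983). It lets us tolerate arbitrary initial contents in the added factors.

**Lemma 3.3.** *Suppose the reward is a function of layer $0$. If a state $z$ has $x$ in layer $0$, then $\hat Q_t(z,a)-\bar Q_{\lceil t/L\rceil}(x,a)$ does not depend on $a$.*

*Proof.* For $0\le j<L$, let thread $j$ at time $i$ be the contents of layer $(i-j)\bmod L$. The threads partition the factors. The next contents of thread $j$ depend only on its current contents, on its own random draws and, when $i\equiv j\pmod L$, on the action. The reward at time $i$ depends only on thread $i\bmod L$.

Each action therefore affects one thread. By backward induction, the optimal value is the sum of the threads' optimal values. The first action belongs to thread $0$, which starts at $x$, makes one $\bar P$-transition every $L$ steps, and collects $\lceil t/L\rceil$ rewards. □

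**Lemma 3.4.** *Let $R$ be a nonconstant function of $s\in S$, let $\pi$ be $(w,\Lambda)$-computable, and let $k\ge2$, $c\ge1$. After adding $\mathrm{poly}(n,d,\alpha,w,k,c)$ factors, $c$ of which form a flag, there is a $k$-model whose rule $\hat\pi_t$ plays $\pi(s)$ whenever the flag is nonzero and*
$$t\ge t_0=\mathrm{poly}(n,d,\alpha,w,k,c)\,(1+\Lambda/d^k).$$
*The original factors have only added factors as parents. Only one factor's table depends on the advice.*

*Proof.* Take the program of Lemma 3.2, of depth $D$, and states with $R(s^+)>R(s^-)$. First define $\bar P$ on triples consisting of $s$, the flag and a register. The register holds a game position, WIN or LOSE.

- If the flag is nonzero, action $a$ draws $a'$ uniformly from $A$ and loads $(v(s,a'),\sigma,D)$. The sign is $+$ exactly when $a'=a$.
- If the flag is zero, the register makes one move of the game. WIN and LOSE are absorbing.
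- The next flag is always zero. The next $s$ is $s^+$ if the new register is WIN, and $s^-$ otherwise.

Invalid register contents are never reached from a state with nonzero flag, so they may be handled arbitrarily. From such a state $x$, the game ends at time $D+2$ whatever the actions. By Lemma 3.1, for $t\ge D+3$,
$$\bar Q_t(x,a)=R(s)+(t-1)R(s^-)+(t-D-2)\big(R(s^+)-R(s^-)\big)W_a,$$
$$W_a=\frac1\alpha\Big(\sum_{a'}W\big(v(s,a'),-,D\big)+2^{-D}\mathbf 1\{\pi(s)=a\}\Big).$$
So $\pi(s)$ is the unique maximizer.

It remains to give $\bar P$ a $k$-circuit of polynomial size. Its deterministic operations have such circuits with fan-in $2$. The fair coin is a gate without inputs. The action $a'$ is the first success among independent coins of biases $1/\alpha,1/(\alpha-1),\dots,1$. One further gate reads the $k$ symbols of a page address $u$ and outputs $1$ with probability $\theta_u$. Copy gates make the circuit layered. Lemma 3.3 now gives the claim with $t_0=L(D+3)$. □

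## 4. Planning without Spare Factors

Without spare factors, the model has no room for a circuit. We use instead a recursion on three labels, driven by a counter that occupies most of the existing factors.

### 4.1. A Recursion with Three Labels

Let the labels be lo, mid and hi, and put $\lambda=1/(8\alpha^2)$. The next lemma places an iterated zigzag map, familiar from depth separation (Telgarsky, 2016), inside the Bellman recursion. An analogous exponential dependence on one parameter is known for linear programs (Murty, 1980).

**Lemma 4.1.** *There are distributions $p_{e,a}$ on the labels, one for each label $e$ and action $a$, with the following property. For any $a_0,\dots,a_{N-1}\in A$ there is $\theta\in[0,1]$ such that the vectors*
$$z_0=\Big(\tfrac12,\tfrac{1+\theta}2,1\Big),\qquad z_{j+1}(e)=\max_a\langle p_{e,a},z_j\rangle$$
*satisfy $\langle p_{\mathrm{lo},a_j}-p_{\mathrm{lo},a},z_j\rangle\ge\lambda^N$ for all $j<N$ and $a\ne a_j$.*

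*Proof.* Let $I_a=[a/\alpha,(a+1)/\alpha]$. Let $\chi$ interpolate $x^2$ linearly on each $I_a$. Let $Z$ be the continuous function with $Z(0)=0$ that maps each $I_a$ linearly onto $[0,1]$. Define
$$\psi_{\rm lo}=(1+\chi)/4,\qquad\psi_{\rm mid}=\psi_{\rm lo}+\lambda Z,\qquad\psi_{\rm hi}=\psi_{\rm lo}+\lambda.$$
At each breakpoint the slope of $\psi_{\rm lo}$ rises by $1/(2\alpha)$, while that of $\lambda Z$ changes by $\pm1/(4\alpha)$. Each $\psi_e$ is therefore convex, and equals the maximum of its $\alpha$ affine pieces.

The pieces of $\psi_{\rm lo}$ have slope and intercept at least $1/(4\alpha)$. Those of $\lambda Z$ have slope and intercept at most $1/(8\alpha)$ in absolute value. So the piece $px+p'$ of $\psi_e$ on $I_a$ has $p,p'\ge0$ and $p+p'\le\psi_e(1)\le1$. Set $p_{e,a}=(1-p-p',\,p,\,p')$.

If $z=(\mu,\mu+\beta x,\mu+\beta)$ with $\beta>0$ and $x\in[0,1]$, then $\langle p_{e,a},z\rangle=\mu+\beta(px+p')$. One step of the recursion preserves this form, replacing $x$ by $Z(x)$ and $\beta$ by $\lambda\beta$.

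Put $x_N=1/2$, let $x_j\in I_{a_j}$ satisfy $Z(x_j)=x_{j+1}$, and take $\theta=x_0$. Then $z_j$ has parameters $x_j$ and $\beta=\lambda^j/2$. By backward induction, $x_j$ is at distance at least $\alpha^{-(N-j)}/2$ from the ends of $I_{a_j}$. The required difference is thus at least
$$\frac{\lambda^j}2\cdot\frac1{2\alpha}\cdot\frac{\alpha^{-(N-j)}}2\ \ge\ \lambda^N.\qquad\square$$

### 4.2. Running the Recursion in Place

In this subsection $d$ is a prime power and $F$ is a field. Write $\bar R(s)=\max_aR(s,a)$, and assume $\Delta=(\max\bar R-\min\bar R)/2>0$.

Fix a block $C$ of $c$ factors with $d^c\ge4$, and let $G$ consist of $C$ and three more factors. A *local code* is a map $\phi:S\to F^\ell$, with $\ell\le n-c-4$, each of whose coordinates reads only $G$ and at most two other factors.

**Lemma 4.2.** *There are four reserved values of $C$ with the following property. Let $\phi$ be a local code, $f:F^\ell\to A$ any function, $0\le b<\ell$, and $N=d^{\ell+1-b}-1$. Then there is a $(c+8+b)$-model in which $f(\phi(s))$ is the unique maximizer of $Q_t(s,\cdot)$ whenever $s_C$ is not reserved and*
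$$t\ge t_1=33N\lambda^{-N}/\Delta.$$
*The same holds for infinite-horizon planning with discount $1-1/t$.*

*Proof.* **Layout.** Choose $s^+,s^-$ that differ on $C$ and have $\bar R(s^+)-\bar R(s^-)\ge\Delta$. This is possible: if a maximizer and a minimizer of $\bar R$ agree on $C$, any state that differs from them on $C$ can replace one of them. Rename the values of each factor so that $s^+=0$.

The value of $C$ is the *mode*. Reserve WIN $=s^+_C$, LOSE $=s^-_C$, and two more values, RUN and ASK.

The three factors of $G\setminus C$ hold a *label*. It is lo, mid or hi according to which factor is the first nonzero one, and *dead* if all are zero. Independent draws of these factors can produce any distribution on the four labels.

Outside $G$, choose a *page* $u\in F^b$ and a *counter* $y\in F^r$, where $r=\ell+1-b\ge2$. Identify $y$ with $\sum_iy_i\omega^{r-i}$, where $\omega$ is a primitive element of the field of size $d^r$. Coordinate $i$ of the map $y\mapsto\omega y+1$ reads only $y_1$ and, if $i<r$, $y_{i+1}$. This map has one fixed point $y^*\ne0$, and its other $N$ points form a cycle. For $y\ne y^*$, let $j(y)<N$ be the number of steps from $y$ to $0$.

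Append a constant coordinate to $\phi$, different from the last coordinate of $y^*$. Its values are then pairs $(u,y)$ with $y\ne y^*$. For each page $u$, use Lemma 4.1 to choose $\theta_u$ so that $a_{j(y)}$ is the action that $f$ assigns to $(u,y)$, wherever this is defined. Call the resulting vectors $z^u_j$.

**Transitions.** Put $\kappa=4^{-1/N}$. To *draw from* $p$ means to make the label dead with probability $1-\kappa$, and otherwise to sample it from $p$. Factors not mentioned keep their values.

1. In an unreserved mode, action $a$ sets $(u,y)=\phi(s)$, draws from $p_{\mathrm{lo},a}$, and enters ASK.
2. In RUN with label $e$, action $a$ draws from $p_{e,a}$ and enters ASK. A dead label counts here as lo.
3. In ASK, a dead label leads to $s^-$. With a live label $e$, action $0$ *continues*: it sets $y$ to $\omega y+1$ and enters RUN. Any other action *stops*: it enters WIN and sets the first label factor to $0$ with probability $z^u_0(e)$, and to $1$ otherwise.
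4. In WIN, the next state is $s^-$ if $y_1$ or the first label factor is nonzero. Otherwise $y$ becomes $(y_2,\dots,y_r,0)$ and all other factors become $0$.
5. In LOSE, the next state is $s^-$.

Only label factors are random, so the transitions factor. The first label factor reads $G$, $y_1$ and the page. Every other factor reads at most $G$, $y_1$, itself, the next counter factor and two inputs of $\phi$. The in-degree is therefore at most $c+8+b$. Both $s^+$ and $s^-$ are absorbing.

**Winning probabilities.** Let $W$ be the maximal probability of reaching $s^+$. Stopping at $y\ne0$ never wins, since a nonzero symbol eventually reaches $y_1$. Stopping at $y=0$ wins with probability $z_0^u(e)\ge1/2$. Continuing from $y=0$ wins with probability at most $\kappa^N=1/4$, since $N$ draws must be survived before the next chance to stop at $0$.

By induction on $j=j(y)$, an ASK state with live label $e$ has $W=\kappa^jz^u_j(e)$. At an unreserved state with $\phi(s)=(u,y)$,
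$$W(s,a)=\kappa^{j+1}\langle p_{\mathrm{lo},a},z_j^u\rangle.$$
Since $\kappa^{j+1}\ge1/4$, the action $f(\phi(s))$ leads every other action by at least $\lambda^N/4$.

**Values.** Under any policy, the expected number of draws is at most $1/(1-\kappa)\le4N/3$. The absorption time $\zeta$ is at most twice the number of draws plus $r$, so $\mathbb E\zeta\le4N$.

If the final state is $s_\infty$, the total reward is at most $t\bar R(s_\infty)+\zeta$. If the policy acts greedily at $s_\infty$, the total is at least $t\bar R(s_\infty)-\zeta$. Both bounds hold over $t$ steps, and also with discount $1-1/t$. Hence $Q_t(s,a)$, or its discounted counterpart, is within $4N$ of
$$t\bar R(s^-)+t\big(\bar R(s^+)-\bar R(s^-)\big)W(s,a).$$
For $t\ge t_1$ we have $t\Delta\lambda^N/4>8N$, which proves the claim. □

For example, take $c=3$, $b=0$, and a projection onto $n-7$ factors outside $C$. A single 11-model with one free parameter then has at least $\alpha^{|S|/d^7}$ different optimal policies as that parameter varies. Compare the $\alpha^{|S|-2}$ policies that Jiang et al. (2015) obtain from unrestricted models.

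## 5. Impostors

We now apply the constructions to near-optimal policies and bound the return in the true FMDP.

A *distractor* is a factor that is redrawn uniformly at every step and is read neither by the reward nor by any factor. Adding distractors preserves ergodicity, $K$ and $U^*$. A *factored state reward* is an average of at most $n$ functions $S\to[0,1]$, each reading at most $K$ factors.

In an ergodic FMDP, the equation $U^*+h=\max_a(R+P_ah)$ has a solution $h$ (Puterman, 1994). Let $\tau\ge1$ bound $\max h-\min h$.

**Theorem 5.1.** *There is a polynomial $\mathsf p=\mathsf p(n,d,\alpha,\tau,1/\epsilon)$ for which the following holds. Take any ergodic FMDP with $n$ factors, in-degree $K$ and a factored state reward, and add at least $\mathsf p$ distractors. For every $2\le k\le K$ there is a $k$-model that contains no edge of the true DBN and is $\epsilon$-good at every horizon*
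$$T\ge\mathsf p\cdot d^{K-k}.$$

*Proof.* If $R$ is constant, every model is good. Assume it is not.

**A potential.** Let $\eta$ be a power of two in $(\epsilon/(16\tau),\epsilon/(8\tau)]$. Let $V,Q$ be the true optimal values with discount $1-\eta$. The functions $U^*/\eta+h-\max h$ and $U^*/\eta+h-\min h$ are a subsolution and a supersolution of the discounted Bellman equation. Therefore
$$|V(s)-U^*/\eta|\le\tau\quad\text{for all }s.\tag{1}$$

**A computable policy.** Let the advice list the parameters, the parent sets, and all transition and reward tables. Round the entries to $B$ bits, keeping the transition rows normalized. Rounding changes $Q$ by $O(nd2^{-B}/\eta^2)$, and truncating at depth $H$ changes it by at most $(1-\eta)^H/\eta$. Polynomial $B$ and $H$ make the total error at most $\epsilon/16$.

The truncated values can be evaluated depth first in exact arithmetic. Each of the $H$ levels stores only a constant number of states, actions and numbers of polynomial length. The greedy policy $\pi$ for these values is thus $(\mathrm{poly},\mathrm{poly}\cdot d^K)$-computable, and
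$$Q(s,\pi(s))\ge V(s)-\epsilon/8.\tag{2}$$

Apply Lemma 3.4 to $\pi$ with $c=\lceil\log_d(24\tau/\epsilon)\rceil$. Use distractors as the added factors, and model any surplus ones as constant. Then $t_0\le\mathrm{poly}\cdot d^{K-k}$. Every true edge joins two original factors, and no edge of the model does.

**The return.** Define
$$g(s,a)=R(s)+\mathbb E[V(s')\mid s,a]-V(s)=Q(s,a)-V(s)+\eta\,\mathbb E[V(s')\mid s,a].$$
By (1) and (2), $g(s,\pi(s))\ge U^*-\epsilon/4$. For every action, $g(s,a)\ge-2\tau\ge U^*-3\tau$.

In the true FMDP, the flag is uniform at every step after the first. The expected number of steps on which the planner departs from $\pi$ is therefore at most $t_0+1+Td^{-c}$. Summing $g$ along the trajectory telescopes $V$, so the expected average reward is at least
$$U^*-\frac\epsilon4-3\tau d^{-c}-\frac{3\tau(t_0+1)+2\tau}T.$$
This is at least $U^*-\epsilon$ once $T\ge16\tau t_0/\epsilon$. □

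The advice may also be placed on a single page. Then, for a given reward and given size parameters, one DBN of in-degree $2$ with one adjustable probability serves all these FMDPs at horizon $\mathrm{poly}\cdot d^K$.

For the second theorem, say that the FMDP *mixes in $\tau'$ steps* if, under any sequence of $\tau'$ decision rules, the state distributions from any two starts are within total variation distance $1/2$.

**Theorem 5.2.** *Let $d$ be a prime power. Take an ergodic FMDP, with any in-degree and any reward, that mixes in $\tau'$ steps. Let $q$ be the stationary distribution of $\pi^*$, and let $\delta=\epsilon/(36\tau')$. Suppose that*

1. *some block $C$ of $c$ factors takes no value with $q$-probability above $\delta$, and*
2. *some set $\Sigma$ of at most $\delta d^{n-c-4}$ states has $q(\Sigma)\ge1-\delta$.*

*Then some $(c+8)$-model on the same factors is $\epsilon$-good at all sufficiently long horizons.*

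*Proof.* If $\bar R$ is constant, every model's planner acts greedily and is optimal. Assume it is not.

Put $\ell=n-c-4$. Write $s=(s',s'')$, where $s'$ consists of $G$ and one more factor. For an $\ell\times(c+4)$ matrix $M$, the map $\phi(s)=s''+Ms'$ is a local code. If $M$ is uniformly random, two distinct states collide with probability at most $d^{-\ell}$. So for some $M$, the states of $\Sigma$ that collide with another state of $\Sigma$ have $q$-mass at most $|\Sigma|d^{-\ell}\le\delta$.

Choose $f$ with $f(\phi(s))=\pi^*(s)$ on the rest of $\Sigma$, and apply Lemma 4.2 with $b=0$. For $t\ge t_1$, the rule $\hat\pi_t$ agrees with $\pi^*$ outside a set of $q$-mass at most $6\delta$.

The true kernel $P_i$ of each such rule satisfies $\|qP_i-q\|_{TV}\le6\delta$. Any $\tau'$ consecutive kernels halve total variation distance. Telescoping shows that the state distribution after $i\le T-t_1$ steps is within $2^{-\lfloor i/\tau'\rfloor}+12\tau'\delta$ of $q$. The expected reward at that step falls below $U^*$ by at most this quantity plus $6\delta$. The average reward is therefore at least
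$$U^*-18\tau'\delta-(t_1+2\tau')/T.$$
This is at least $U^*-\epsilon$ once $T\ge2(t_1+2\tau')/\epsilon$. □

If every transition table entry is at most a constant below $1$, the first assumption holds with $c=O(\log(\tau'/\epsilon))$, given that many factors.

The second holds if $2\beta^{-2}\ln(d^{c+4}/\delta)$ factors each favor some fixed value, giving it probability at least $1/d+\beta$ in every row used by $\pi^*$. To see this, let $\Sigma$ contain the states in which at least a fraction $1/d+\beta/2$ of those factors take their favored values. Then apply Hoeffding's inequality to the uniform distribution and to each one-step distribution.

## 6. Results in a Lookup Domain

We now show that the horizons in both constructions are necessary, up to polynomial factors in $T$ and in $\ln T$ respectively.

For $f:F^K\to A$ and $n>K$, define the *lookup FMDP* as follows. The factors $X_1,\dots,X_{n-1}$ are redrawn uniformly at every step. The factor $X_n$ becomes $0$ with probability $3/4$ if $a=f(X_1,\dots,X_K)$, and with probability $1/4$ otherwise. Its other values share the remaining probability equally. The reward is $\mathbf 1\{X_n=0\}$. This FMDP is ergodic, with in-degree at most $K$, $U^*=3/4$ and $\tau=1$.

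Both lower bounds count decision rules. Let $k\le n$ and $m=n\alpha d^{k+1}+1$. There are at most $n^{kn\alpha}\le n^m$ ways to give every $P_{i,a}$ exactly $k$ parents. For each choice, $m$ real numbers specify the tables and a discount factor.

The first count follows the layerwise method used for neural networks (Bartlett et al., 2019). We use this form of Warren's theorem: $M$ polynomials of degree at most $D\ge1$ in $m$ variables realize at most $(8eDM)^m$ patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995).

**Lemma 6.1.** *For any fixed reward, all $k$-models together produce at most $\exp\big(O(mT\ln(|S|\alpha T))\big)$ rules $\hat\pi_t$ with $t\le T$.*

*Proof.* Fix the parents. Suppose the parameter space is partitioned into cells on which $\hat\pi_1,\dots,\hat\pi_t$ are constant and each $V_t(s)$ is a polynomial of degree at most $nt$. For $t=0$, one cell suffices.

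For $t<T$, the differences $Q_{t+1}(s,a)-Q_{t+1}(s,a')$ on a cell are at most $|S|\alpha^2$ polynomials of degree at most $nT$. Their signs split the cell into at most $(8enT|S|\alpha^2)^m$ parts, and on these the hypothesis holds for $t+1$. The number of rules is thus at most $Tn^m(8enT|S|\alpha^2)^{mT}$. □

The second count concerns discounted planning. It uses an isolation argument (Mulmuley et al., 1987). Li et al. (2020) perturb rewards to separate the action values in one MDP. Here we limit the number of near ties in all $k$-models at once.

**Lemma 6.2.** *Let the rewards $R(s,a)\in[0,1]$ be independent, with densities at most $1/\rho$. With probability at least $1-1/|S|$, at most $\exp\big(O(m\ln(|S|\alpha T/\rho))\big)$ deterministic policies are optimal for some $k$-model at some discount $\gamma\le1-1/T$.*

*Proof.* Changing the table entries and the discount by at most $\xi$ changes the optimal $Q$-values by at most $2ndT^2\xi$. Put $Y=4n^2dT^2$. For $0<\eta\le1$, we can therefore fix, independently of $R$, at most $(Y/\eta)^m$ representative pairs of a model and a discount. Every pair has $Q$-values within $\eta$ of those of some representative.

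Fix a representative, and let $\pi_0$ be an optimal policy for it. Call $(s,a)$ *close* if $a\ne\pi_0(s)$ and $Q(s,a)\ge V(s)-2\eta$.

Let $E$ be a fixed set of $2m$ state-action pairs whose deletion leaves an action at every state. Let $V^E$ be the optimal value after that deletion. It is independent of the rewards on $E$. If all pairs in $E$ are close, then $\pi_0$ survives the deletion, so $V^E=V$. In that case, for each $(s,a)\in E$,
$$0\le V^E(s)-\gamma\sum_{s'}\hat P(s'\mid s,a)V^E(s')-R(s,a)\le2\eta.$$
Given the rewards outside $E$, these $2m$ events have joint probability at most $(2\eta/\rho)^{2m}$.

A union bound over $E$ and the representatives shows that some representative has $2m$ close pairs with probability at most
$$(Y/\eta)^m(2\eta|S|\alpha/\rho)^{2m}.$$
For $\eta=\rho^2/(4Y|S|^3\alpha^2)$, this is at most $1/|S|$.

An optimal policy of any model uses only the actions of its representative's $\pi_0$ and close pairs. Outside the failure event, there are thus at most $(Y/\eta)^m2^{2m}$ such policies. □

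**Theorem 6.3.** *Consider the lookup FMDP with a uniformly random table $f$. Let $k\le K$ and $\epsilon=1/10$.*

1. *With probability at least $1-e^{-d^K/16}$, no $k$-model is $\epsilon$-good at any horizon*
$$T\le d^{K-k}/\mathrm{poly}(n,d,\alpha).$$
*Conversely, let $k\ge2$ and $n\ge\mathrm{poly}(K,d,\alpha)$. Then every $f$ has a $k$-model that is $\epsilon$-good at all $T\ge d^{K-k}\,\mathrm{poly}(K,d,\alpha)$.*

2. *Replace the reward by $(1-\rho)R(s)+\rho\,\xi(s,a)$, where $0<\rho\le1/100$ and the $\xi(s,a)$ are independent and uniform on $[0,1]$. Let the planner execute a deterministic optimal policy of its model at discount $1-1/T$. With probability at least $1-e^{-d^K/16}-1/|S|$, no $k$-model earns average reward within $\epsilon$ of optimal when*
$$\ln(2T/\rho)\le d^{K-k}/\mathrm{poly}(n,d,\alpha).$$
*Conversely, let $d$ be a prime power, $k\ge15$ and $n\ge K+11$. Then for every $f$ and $\xi$, some $k$-model does so whenever $\ln T\ge d^{K-k}\,\mathrm{poly}(d,\alpha)$.*

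*Proof.* **Lower bounds.** Say that a rule *fits* $f$ if, for some $v\in F$, it agrees with $f$ on at least three quarters of the states with $X_n=v$. For a fixed rule and $v$, the agreement is an average of $d^K$ independent variables in $[0,1]$, each of mean $1/\alpha\le1/2$. By Hoeffding's inequality, a fixed rule fits with probability at most $de^{-d^K/8}$.

The sets counted in Lemmas 6.1 and 6.2 do not depend on $f$. In the stated ranges of $T$, they have at most $e^{d^K/16}/d$ members. So, with the stated probabilities, no available rule fits.

After any transition, $X_1,\dots,X_{n-1}$ are uniform and independent of $X_n$. A rule that does not fit then chooses the right action with probability below $3/4$. The next unperturbed reward has mean at most $5/8$.

For part 1, start uniformly among the states with $X_n=1$. The first reward is $0$ and every later one has mean at most $5/8$. Some start state therefore has return at most $U^*-1/8$.

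For part 2, the return is at most $(1-\rho)5/8+\rho$, while the optimum is at least $(1-\rho)3/4$. The difference exceeds $1/10$.

**Upper bounds.** For part 1, apply Theorem 5.1 to the factors $X_1,\dots,X_K,X_n$. The remaining factors are distractors.

For part 2, apply Lemma 4.2 with $\phi(s)=(X_1,\dots,X_K)$, $b=k-15$, and a block $C$ of seven factors that excludes $X_n$. Here $\Delta\ge1/3$ and $N<d^{K-k+16}$, so $\ln t_1\le d^{K-k}\,\mathrm{poly}(d,\alpha)$. The planner follows $f$ except on reserved modes, which have probability at most $4d^{-7}\le1/32$. Its loss is at most $1/64+\rho<1/10$. □

With $n=\mathrm{poly}(K,d,\alpha)$, part 1 answers the question of Section 2 in this domain. Condition $\mathcal C(k,1/10,T)$ holds below $T=d^{K-k}$ and fails above it, up to factors polynomial in $K$, $d$ and $\alpha$.

## 7. Conclusion and Future Work

In the presence of distractors, a near-optimal return can certify a model's in-degree only at short horizons. A model with $k$ parents per factor can stand in for one with $K$ once the horizon reaches about $d^{K-k}$, and in general no sooner. With perturbed rewards and discounted planning, the same threshold applies to the logarithm of the horizon.

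These results leave the conditional guarantee of LSE-RMax intact, but they show that a longer horizon at fixed tolerance does not secure its hypothesis. Impostors rely on very precise probabilities, and we do not claim that maximum likelihood estimation finds them. A usable certificate should therefore refer to how the model was fitted.

Several questions remain open. We do not know whether Theorem 5.1 holds for $k=1$, or whether the two assumptions of Theorem 5.2 can be removed. Our lower bound for perturbed rewards is proved only for discounted planning, and its finite-horizon version is also open.
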